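\documentclass[conference,letterpaper,onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm,physics}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\Gr}{\text{Gr}}
\newcommand{\Id}{\text{Id}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mcH}{\mathcal{H}}
\newcommand{\mcX}{\mathcal{X}}
\newcommand{\mcZ}{\mathcal{Z}}

\begin{document}
\title{Exact Winning Rates of $(n,k)$ Coset Monogamy Games with Classical Advice and Membership Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the $(n,k)$ Coset Monogamy Game, a coset state of a secret $k$-dimensional subspace of $\F_2^n$ is split between two players, who then learn the subspace and must each name one of the two encoded cosets. We give the splitter $\ell\le k(n-k)$ bits of classical advice about the subspace, and we give the splitter and each player $q$ quantum queries to membership oracles for both cosets. We prove that the optimal winning probability is $\min\{1,(q+1)^2 2^{-\alpha}\}$ up to a factor $2^{O(\sqrt n)}$, where $\alpha$ is the smaller root of $\alpha(n-\alpha)=k(n-k)-\ell$. The factor is a constant if $k/n$ is bounded away from $1/2$ or $\ell=\Omega(n^2)$. We also find the winning rate of unentangled strategies with advice and no queries. It is strictly smaller than the entangled rate whenever $k/n$ and $\ell/(k(n-k))$ tend to limits in $(0,1)$. The proof uses a large deviation bound for linear hashing with quantum side information, which we obtain from the minimal trellis of a linear code.
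\end{abstract}

\section{Introduction}
Conjugate coding \cite{Wiesner} is secure because an adversary must act on a quantum state before learning its basis. For coset states \cite{VZ,CLLZ}, the basis is described by a subspace $W\subseteq\F_2^n$ of dimension $k$, and the data are two cosets $x+W$ and $z+W^\perp$. An adversary may know something about this basis in advance. The subspace is a long key, about $k(n-k)$ bits for $n$ qubits, and part of it may leak or come from imperfect randomness. Public verification also requires membership tests for the two cosets. We ask how much security remains.

Coladangelo, Liu, Liu and Zhandry \cite{CLLZ} conjectured that a coset state cannot be split so that, once $W$ is announced, one party finds $x+W$ and another finds $z+W^\perp$. Culf and Vidick \cite{CV} proved this for $k=n/2$. Schleppy and Soljanin \cite{SS} introduced the game for general $k$ and asked for its winning rate. Writing $k^*=\min\{k,n-k\}$, they placed the winning probability between $2^{-k^*}$ and $O(2^{-k^*/2})$. Beigi and Tomamichel \cite{BT} improved the prefactor for $k=n/2$. These upper bounds rest on pairwise overlaps \cite{TFKW}, a method whose limits are discussed in \cite{PRV}. Schleppy, Soljanin and Swanson \cite{SSS} solved the game in which the qubits are simply divided between the players.

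Less is known when the adversary has additional information. There are query lower bounds for copying a subspace state \cite{AC} and for finding vectors in both $W$ and $W^\perp$ \cite{BS}, but in those tasks $W$ is never announced. In monogamy games, membership tests are usually handled by replacing the cosets with larger random ones, which leads to a smaller game \cite{CLLZ,Cakan}. Leakage of the encoded data is treated in \cite{BC,KN}. Guessing $\ell$ leaked bits costs a factor $2^\ell$, so that argument says nothing once $\ell\ge k^*$, although the key has $k(n-k)$ bits.

In this work, the splitter receives $\ell$ classical bits that depend only on $W$, and the splitter and both players may each make $q$ quantum queries to both membership oracles. Theorem~\ref{thm:main} shows that, for $0\le\ell\le k(n-k)$, the optimal winning probability is
\begin{equation}\label{eq:intro}
2^{\pm O(\sqrt n)}\min\{1,(q+1)^22^{-\alpha}\},\qquad\text{where}\quad \alpha(n-\alpha)=k(n-k)-\ell,\quad \alpha\le\tfrac n2 .
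\end{equation}
Thus $k$ and $\ell$ matter only through the entropy left in the subspace. Take $k=n/2$ and $q=0$, and let a fraction $\lambda$ of the key leak. The exponent is then $\frac n2(1-\sqrt\lambda)$. In particular, the exponent $n/4$, proved in \cite{SS,BT} for a completely secret subspace, survives until a quarter of the key has leaked. Theorem~\ref{thm:unent} shows that unentangled strategies have exponent $\frac n2(1-\lambda)$. Entanglement therefore does not change the rate when the key is secret, but gives an exponential advantage for every $0<\lambda<1$.

Our upper bound has three parts. The first bounds moments of linear hashing, of order up to $n+1$, in the presence of quantum side information. Moments and maximum loads have been studied for classical sources \cite{PB,JKZ}. In our setting the terms do not commute, and we control them with the syndrome trellis of a code \cite{Wolf,KS}. The second part writes the shared state as a sum of four vectors, on each of which one player fails even with both oracles. It is similar in spirit to min-entropy splitting \cite{DFRSS}. The third restricts a set of subspaces until no undetermined vector is likely to lie in $W$ or $W^\perp$, as in \cite{CDGS,KMS}. This last step unbalances the game, so we need the $(n,k)$ formulation of \cite{SS} even to treat $k=n/2$. The matching strategy combines the measurements of \cite{SSS} with a covering of the Grassmannian and Grover search.

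Section~\ref{sec:prelim} gives notation and four lemmas, and Section~\ref{sec:def} defines the game. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the two halves of \eqref{eq:intro}. Section~\ref{sec:unent} treats unentangled strategies.

\section{Preliminaries and Notation}\label{sec:prelim}
All Hilbert spaces are finite-dimensional, and identity factors are omitted. The set $\Gr_2(n,k)$ of $k$-dimensional subspaces of $\F_2^n$ has size $\binom nk_2$, where
\begin{equation}\label{eq:gauss}
2^{k(n-k)}\le\binom nk_2\le\gamma\,2^{k(n-k)},\qquad \gamma=\prod_{i\ge1}(1-2^{-i})^{-1}<3.5 .
\end{equation}
The density of $S\subseteq\Gr_2(n,k)$ is $|S|/\binom nk_2$. We put $\dist(U,W)=k-\dim(U\cap W)$, and we will use the identity
\begin{equation}\label{eq:identity}
a(n-a)+(k-a)(n-k-a)=k(n-k).
\end{equation}

For $T\subseteq\F_2^n$, let $\Pi_T=\sum_{v\in T}\ketbra{v}{v}$ and $\widehat\Pi_T=H^{\otimes n}\Pi_TH^{\otimes n}$. We write $\Pi_v$ and $\widehat\Pi_v$ when $T=\{v\}$. The coset states
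\[
\ket{W_{x,z}}=2^{-k/2}\sum_{u\in W}(-1)^{z\cdot u}\ket{x+u}
\]
form an orthonormal basis as $x$ and $z$ range over coset representatives of $W$ and $W^\perp$. We call it the coset basis of $W$. The projections $\Pi_{x+W}$ and $\widehat\Pi_{z+W^\perp}$ commute, and their product is $\ketbra{W_{x,z}}{W_{x,z}}$.

An \emph{ensemble} is a family $\rho=\{\rho_v\}_{v\in\F_2^n}$ of positive semidefinite operators, not necessarily normalized. For a subspace $K$, the optimal weight of a correct guess of $v+K$ is
\[
g_\rho(K)=\max_M\sum_v\Tr[M_{v+K}\,\rho_v],
\]
where $M$ ranges over POVMs indexed by the cosets of $K$. An \emph{$h$-envelope} of $\rho$ is an operator $\sigma$ such that $\sum_v\rho_v\le\sigma$ and $\rho_v\le2^{-h}\sigma$ for all $v$. By semidefinite duality \cite{KRS}, there is an operator $\tau$ with $\tau\ge\rho_v$ for all $v$ and $\Tr\tau=g_\rho(\{0\})$. Hence $\sum_v\rho_v+2^h\tau$ is an $h$-envelope, and its trace is
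\begin{equation}\label{eq:envelope}
\sum_v\Tr\rho_v+2^hg_\rho(\{0\}).
\end{equation}

We use the hybrid argument of \cite{BBBV} in the following form. Suppose that two unitary circuits differ in only $q$ gates, and that the two versions of the $s$th such gate agree on the kernel of a projection $\Delta_s$. By telescoping, their outputs on a common input differ in norm by at most
\begin{equation}\label{eq:hybrid}
2\sum_{s=1}^q\|\Delta_s\phi_s\|,
\end{equation}
where $\phi_s$ is the state of the second circuit just before that gate.

The first lemma says that each independent parity check saves a factor $\epsilon$ in a sum of operator products, whether or not the operators commute.

\begin{lemma}\label{lem:trellis}
Let $\{A_v\}_{v\in\F_2^n}$ satisfy $0\le A_v\le\epsilon\,\Id$ and $\sum_vA_v\le\Id$. Let $D\subseteq\F_2^t$ be a $j$-dimensional subspace whose vectors all have even weight. Let $\Sigma(D)$ be the sum of $A_{v_t}\cdots A_{v_1}$ over the tuples with $\sum_ic_iv_i=0$ for all $c\in D$. Then $\|\Sigma(D)\|\le\epsilon^j$.
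\end{lemma}

\begin{proof}
A nonzero vector starts at its first nonzero position and ends at its last. Choose a basis of $D$ that minimizes the sum of the distances from start to end. If two basis vectors had the same start or the same end, adding the shorter one to the longer one would decrease this sum. So the $j$ starts are distinct and the $j$ ends are distinct. Since weights are even, each vector ends strictly after it starts.

Give each basis vector $c$ an $n$-qubit register that stores the partial sums of $\sum_ic_iv_i$. Define $F^c_{i,v}$ to be $\ket v$ if $c$ starts at $i$, and $\bra v$ if $c$ ends at $i$. At the other positions in the support of $c$, let it be the shift $\ket w\mapsto\ket{w+v}$. Elsewhere let it be the identity, acting on $\C$ before the start and after the end. The product $F^c_{t,v_t}\cdots F^c_{1,v_1}$ is $1$ if $\sum_ic_iv_i=0$ and is $0$ otherwise. Therefore
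\[
\Sigma(D)=\Theta_t\cdots\Theta_1,\qquad \Theta_i=\sum_vA_v\otimes\bigotimes_cF^c_{i,v}.
\]
Fix $i$ and write $\bigotimes_cF^c_{i,v}=L_vR_v$. Here $R_v$ applies the shifts and the bra, if there is one, and $L_v$ appends the ket, if there is one. The operator Cauchy--Schwarz inequality gives
\[
\|\Theta_i\|\le\Bigl\|\sum_vA_v\otimes L_vL_v^\dagger\Bigr\|^{1/2}\,\Bigl\|\sum_vA_v\otimes R_v^\dagger R_v\Bigr\|^{1/2}.
\]
If $i$ is a start, then $L_vL_v^\dagger=\ketbra{v}{v}\otimes\Id$, so the first sum is block diagonal and has norm at most $\epsilon$. Otherwise $L_v=\Id$ and the norm is at most $1$. The second sum behaves in the same way according to whether $i$ is an end. Each of the $j$ starts and $j$ ends thus contributes a factor $\sqrt\epsilon$.
\end{proof}

From this we obtain the large deviation bound for linear hashing.

\begin{lemma}\label{lem:hash}
Let $a,d,h$ be integers with $0\le a\le\min\{d,h\}$ and $d\le n$, and let $\sigma$ be an $h$-envelope of $\rho$. If $S\subseteq\Gr_2(n,n-d)$ has density at least $2^{a+5-(d-a)(h-a)}$, then
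\[
\E_{K\in S}\,g_\rho(K)\le2^{-a}\Tr\sigma .
\]
\end{lemma}

\begin{proof}
We may restrict to the support of $\sigma$ and rescale so that $\Tr\sigma=1$. The operators $A_v=\sigma^{-1/2}\rho_v\sigma^{-1/2}$ satisfy the hypotheses of Lemma~\ref{lem:trellis} with $\epsilon=2^{-h}$. Put $u=d+h-2a$ and $t=u+1$. For any subspace $K$, let $G_K=\sum_TA_T^t$, where $T$ ranges over the cosets of $K$ and $A_T=\sum_{v\in T}A_v$. The $t$th root is operator monotone, so $A_T\le G_K^{1/t}$ for every $T$. Together with Jensen's inequality, this gives
\begin{equation}\label{eq:gG}
g_\rho(K)\le\Tr[\sigma G_K^{1/t}]\le(\Tr[\sigma G_K])^{1/t}.
\end{equation}

Let $L$ be a uniformly random $d\times n$ binary matrix. It has full rank with probability at least $1/\gamma$, and in that case its kernel is uniform in $\Gr_2(n,n-d)$. So $\E_KG_K\le\gamma\,\E_LG_{\ker L}$ for uniform $K$. Also, $G_{\ker L}$ is the sum of $A_{v_t}\cdots A_{v_1}$ over the tuples with $Lv_1=\dots=Lv_t$.

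Let $\mathcal E\subseteq\F_2^t$ be the even weight code, which has dimension $u$. For a tuple $\mathbf v$, let $D_{\mathbf v}=\{c\in\mathcal E:\sum_ic_iv_i=0\}$. The differences $v_i+v_1$ span a space of dimension $u-\dim D_{\mathbf v}$, so $\Pr[Lv_1=\dots=Lv_t]=2^{-du}|D_{\mathbf v}|^d$. Counting $d$-tuples of elements of $D_{\mathbf v}$, we get
\[
\E_LG_{\ker L}=2^{-du}\sum_{c^1,\dots,c^d\in\mathcal E}\Sigma\bigl(\operatorname{span}\{c^1,\dots,c^d\}\bigr).
\]
At most $\binom uj_22^{dj}$ of these $d$-tuples span a space of dimension $j$. By Lemma~\ref{lem:trellis}, \eqref{eq:gauss} and $u+d-h=2(d-a)$,
\begin{align*}
\|\E_KG_K\|&\le\gamma^22^{-du}\sum_{j}2^{j(u-j)+j(d-h)}
=\gamma^22^{-du+(d-a)^2}\sum_j2^{-(j-d+a)^2}\\
&\le2^{5-au-(d-a)(h-a)},
\end{align*}
since $\sum_{i\in\mathbb Z}2^{-i^2}<2.2$. Dividing by the density of $S$ and using \eqref{eq:gG} gives $\E_{K\in S}\,g_\rho(K)^t\le2^{-a-au}=2^{-at}$. The lemma follows by convexity.
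\end{proof}

Next, let $\phi\in\mcH_A\otimes\mcH_B\otimes\mcH_C$, where $A$ consists of $n$ qubits. Measuring $A$ in the computational basis leaves the ensemble
\[
\mathsf Z_B(\phi)=\bigl\{\Tr_{AC}\bigl[\Pi_v\ketbra{\phi}{\phi}\bigr]\bigr\}_v
\]
on $B$, and similarly an ensemble $\mathsf Z_C(\phi)$ on $C$. Using $\widehat\Pi_v$ in place of $\Pi_v$ defines $\mathsf X_B(\phi)$ and $\mathsf X_C(\phi)$. Let $J:\ket v\mapsto\ket v\ket v$ be the isometry that copies the computational basis of $A$ into a new register $A'$, and let $\widehat J$ copy the Hadamard basis. We set $\mathsf Z_B^+(\phi)=\mathsf Z_B(\widehat J\phi)$, with $A'$ counted as part of $B$. We set $\mathsf X_C^+(\phi)=\mathsf X_C(J\phi)$, with $A'$ counted as part of $C$. These two ensembles will describe a player who knows the other player's coset.

\begin{lemma}\label{lem:split}
Let $0\le k\le n$. Every unit vector $\psi\in\mcH_A\otimes\mcH_B\otimes\mcH_C$ is a sum $\psi_1+\psi_2+\psi_3+\psi_4$ such that
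\begin{itemize}
\item $\mathsf Z_B^+(\psi_1)$, $\mathsf Z_B(\psi_3)$ and $\mathsf Z_C(\psi_4)$ have $k$-envelopes,
\item $\mathsf X_C^+(\psi_2)$, $\mathsf X_B(\psi_3)$ and $\mathsf X_C(\psi_4)$ have $(n-k)$-envelopes,
\end{itemize}
and the traces of these six envelopes sum to at most $98$.
\end{lemma}

\begin{proof}
Fix six POVMs $M^1,\dots,M^6$ indexed by $\F_2^n$, acting on $B,C,A'B,B,C,A'C$ respectively. Define
\begin{align*}
\mcZ_B&=2^k\sum_v\Pi_v\otimes M^1_v,&
\mcZ_C&=2^k\sum_v\Pi_v\otimes M^2_v,&
\mcZ_+&=2^k\,\widehat J^\dagger\Bigl(\sum_v\Pi_v\otimes M^3_v\Bigr)\widehat J,\\
\mcX_B&=2^{n-k}\sum_v\widehat\Pi_v\otimes M^4_v,&
\mcX_C&=2^{n-k}\sum_v\widehat\Pi_v\otimes M^5_v,&
\mcX_+&=2^{n-k}J^\dagger\Bigl(\sum_v\widehat\Pi_v\otimes M^6_v\Bigr)J .
\end{align*}
Note that $\mcZ_B$ commutes with $\mcZ_C$, and $\mcX_B$ commutes with $\mcX_C$. Say that a vector has \emph{type} $Y$ if it equals $Y^{1/2}\xi$ with $\|\xi\|\le1$.

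\emph{Step 1: overlaps.} Two vectors have inner product at most $1$ in absolute value if their types are
\begin{equation}\label{eq:pairs}
(\mcZ_B,\mcX_C),\quad(\mcZ_C,\mcX_B),\quad(\mcZ_+,\mcX_C)\quad\text{or}\quad(\mcZ_B,\mcX_+).
\end{equation}
For the first pair, this is the overlap estimate of \cite{TFKW}. Write $\xi=\sum_v\ket v\xi_v$ and $\xi'=\sum_wH^{\otimes n}\ket w\xi'_w$. By Cauchy--Schwarz,
\[
|\langle\mcZ_B^{1/2}\xi,\mcX_C^{1/2}\xi'\rangle|\le\sum_{v,w}\|(M^5_w)^{1/2}\xi_v\|\,\|(M^1_v)^{1/2}\xi'_w\|\le\|\xi\|\,\|\xi'\| .
\]
The second pair is symmetric. Since $\widehat J\mcX_C^{1/2}=\mcX_C^{1/2}\widehat J$, the first case with $A'B$ in place of $B$ gives $\|\mcX_C^{1/2}\mcZ_+\mcX_C^{1/2}\|\le1$. This proves the third case, and the fourth is again symmetric.

\emph{Step 2: an operator inequality.} Let $Y_1=\mcZ_+$, $Y_2=\mcX_+$, $Y_3=\mcZ_B+\mcX_B$ and $Y_4=\mcZ_C+\mcX_C$. We show that
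\[
\Omega:=\sum_{i=1}^4(\Id+Y_i)^{-1}\ge\tfrac1{49}\Id .
\]
Take $\phi$ with $\langle\phi,\Omega\phi\rangle=1$ and put $e_i=(\Id+Y_i)^{-1}\phi$. Then $\|e_i\|^2+\langle e_i,Y_ie_i\rangle\le1$. Hence $\|e_i\|\le1$, and each of
\[
\zeta_+=\mcZ_+e_1,\quad\chi_+=\mcX_+e_2,\quad\zeta_B=\mcZ_Be_3,\quad\chi_B=\mcX_Be_3,\quad\zeta_C=\mcZ_Ce_4,\quad\chi_C=\mcX_Ce_4
\]
has the type of the operator that defines it. Moreover,
\begin{equation}\label{eq:four}
\phi=e_1+\zeta_+=e_2+\chi_+=e_3+\zeta_B+\chi_B=e_4+\zeta_C+\chi_C .
\end{equation}
In particular, $\zeta_B=\chi_+-\chi_B+e_2-e_3$ and $\zeta_C=\chi_+-\chi_C+e_2-e_4$. If $w$ has both type $\mcZ_B$ and type $\mcZ_C$, then \eqref{eq:pairs} gives
\begin{equation}\label{eq:w}
|\langle\zeta_B,w\rangle|\le2+2\|w\|,\qquad|\langle\zeta_C,w\rangle|\le2+2\|w\| .
\end{equation}
Let $\Gamma$ project onto the joint eigenspaces on which $\mcZ_C\le\mcZ_B$. Then $w=\Gamma\zeta_C$ and $w'=(\Id-\Gamma)\zeta_B$ each have both types. Since $\|w\|^2=\langle\zeta_C,w\rangle$ and $\|w'\|^2=\langle\zeta_B,w'\rangle$, the bounds \eqref{eq:w} force $\|w\|,\|w'\|\le3$. A second use of \eqref{eq:w} gives
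\[
|\langle\zeta_B,\zeta_C\rangle|=|\langle\zeta_B,w\rangle+\langle w',\zeta_C\rangle|\le16 .
\]
The same argument for $\chi_B=\zeta_+-\zeta_B+e_1-e_3$ and $\chi_C=\zeta_+-\zeta_C+e_1-e_4$ gives $|\langle\chi_B,\chi_C\rangle|\le16$. By \eqref{eq:pairs} and \eqref{eq:four}, we conclude that $|\langle\phi-e_3,\phi-e_4\rangle|\le34$. Thus $\|\phi\|^2\le35+2\|\phi\|$, so $\|\phi\|\le7$, as required.

\emph{Step 3: minimax.} The vectors $\psi_i=(\Id+Y_i)^{-1}\Omega^{-1}\psi$ sum to $\psi$ and satisfy
\begin{equation}\label{eq:minimax}
\sum_i\langle\psi_i,(\Id+Y_i)\psi_i\rangle\le49,
\end{equation}
because the left side equals $\langle\psi,\Omega^{-1}\psi\rangle$. That side is affine in the six POVMs and convex in $(\psi_i)_i$, which we may restrict to the compact convex set where $\sum_i\psi_i=\psi$ and $\|\psi_i\|\le7$. By the minimax theorem, one decomposition satisfies \eqref{eq:minimax} for all choices of the POVMs. Maximize over each POVM separately and apply \eqref{eq:envelope}. The resulting traces count $\|\psi_3\|^2$ and $\|\psi_4\|^2$ twice, so their sum is at most $98$.
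\end{proof}

For an integer $0\le a\le\min\{k,n-k\}$, call $S\subseteq\Gr_2(n,k)$ \emph{$a$-large} if $|S|\ge2^{a(n-a)+a+7}$. By \eqref{eq:gauss} and \eqref{eq:identity}, the density of an $a$-large set is at least
\begin{equation}\label{eq:large}
2^{a+5-(k-a)(n-k-a)} .
\end{equation}
A density is at most $1$, so such a set can exist only if $a<\min\{k,n-k\}$.

\begin{lemma}\label{lem:zoom}
If $S$ is $a$-large, there are subspaces $V_1\subseteq V_2$ such that $S'=\{W\in S:V_1\subseteq W\subseteq V_2\}$ has the following properties.
\begin{enumerate}
\item The set $\{W/V_1:W\in S'\}$ is an $a$-large set of subspaces of $V_2/V_1$.
\item For uniform $W\in S'$, we have $\Pr[v\in W]\le2^{-a}$ for all $v\notin V_1$, and $\Pr[v\in W^\perp]\le2^{-a}$ for all $v\notin V_2^\perp$.
\end{enumerate}
\end{lemma}

\begin{proof}
Property 1 holds for $V_1=0$ and $V_2=\F_2^n$. While some $v$ violates property 2, add it to $V_1$ or to $V_2^\perp$, according to the condition it violates. This lowers either the dimension or the codimension of $W/V_1$ in $V_2/V_1$ by one. Both exceeded $a$, so both remain at least $a$. The set $S'$ shrinks by a factor of at most $2^a$, while the threshold for being $a$-large shrinks by exactly $2^a$. So property 1 is preserved. The process stops because $\dim(V_2/V_1)$ decreases at each step.
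\end{proof}

\section{Game Definition}\label{sec:def}
The membership oracle for $T\subseteq\F_2^n$ is the unitary $O_T:\ket{y,b}\mapsto\ket{y,b+\mathbf 1[y\in T]}$. A \emph{query} applies $O_{x+W}$ or $O_{z+W^\perp}$, as selected by a control qubit.

\medskip
\noindent\textbf{Protocol 1:} $(n,k)$ Coset Monogamy Game with $\ell$ bits of advice and $q$ queries.
\begin{itemize}
\item The players choose an advice function $f:\Gr_2(n,k)\to\{0,1\}^\ell$.
\item Alice draws $W\in\Gr_2(n,k)$ and $x,z\in\F_2^n$ uniformly and independently.
\item The splitter receives $\ket{W_{x,z}}$ and $f(W)$. It makes at most $q$ queries and outputs registers $B$ and $C$ for Bob and Charlie.
\item Bob and Charlie learn $W$. Without communicating, they each make at most $q$ queries and output vectors $x'$ and $z'$ respectively.
\end{itemize}
\noindent\textbf{Win Condition:} $x'\in x+W$ and $z'\in z+W^\perp$.
\medskip

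Computation time and register sizes are unrestricted. We write $p_{n,k}(\ell,q)$ for the supremum of the winning probability. The game of \cite{SS} is the case $\ell=q=0$, and the case $\ell=0$, $k=n/2$ is the oracle form of strong monogamy in \cite{CLLZ}.

As in \cite{CV,SS}, we may let Alice send halves of $n$ EPR pairs and measure her own halves $A$ in the coset basis of $W$. For a subspace $K$, let
\begin{equation}\label{eq:oracles}
O^Z_K=\sum_v\Pi_v\otimes O_{v+K},\qquad O^X_K=\sum_v\widehat\Pi_v\otimes O_{v+K},
\end{equation}
where the projections act on $A$. The two oracles of the game become $O^Z_W$ and $O^X_{W^\perp}$. Both commute with Alice's measurement, so she may postpone it to the end.

We make all circuits unitary, placing ancillas and discarded registers in $B$ and $C$. For a strategy without advice, the winning probability given $W$ is then
\[
p(W)=\|P^WQ^W\psi^W\|^2 .
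\]
Here $\psi^W$ is the state of $ABC$ after the split. The projection $P^W$ runs Bob's circuit, projects onto his answer lying in Alice's coset of $W$, and undoes the circuit. The projection $Q^W$ does the same for Charlie and $W^\perp$. They commute, because both are block diagonal in Alice's coset basis and their blocks act on different registers.

\section{An Upper Bound on the Winning Rate}\label{sec:upper}
For $0\le\kappa\le n^2/4$, let $\alpha(\kappa)=\frac12\bigl(n-\sqrt{n^2-4\kappa}\bigr)$ be the smaller root of $\alpha(n-\alpha)=\kappa$. Set $\alpha(\kappa)=0$ for $\kappa<0$.

\begin{theorem}\label{thm:main}
Let $0\le k\le n$, $0\le\ell\le k(n-k)$ and $q\ge0$ be integers, and let $\kappa=k(n-k)-\ell$. Then
\[
\tfrac1{16}\min\bigl\{1,(2q+1)^22^{-\alpha(\kappa)}\bigr\}\le p_{n,k}(\ell,q)\le2^{10}(2q+1)^22^{-\alpha(\kappa-n-7)} .
\]
The upper bound also holds for any joint distribution of $W\in\Gr_2(n,k)$ and classical advice $E$, provided that $W$ can be guessed from $E$ with probability at most $2^{-\kappa}$ and that $(x,z)$ is uniform and independent of $(W,E)$.
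\end{theorem}

The formula for $\alpha$ gives
\[
\alpha(\kappa)-\alpha(\kappa-n-7)\le\min\Bigl\{\sqrt{n+7},\ \frac{n+7}{\sqrt{(n-2k)^2+4\ell}}\Bigr\}.
\]
So the theorem determines $p_{n,k}(\ell,q)$ within a factor $2^{O(\sqrt n)}$, and within a constant factor if $|n-2k|=\Omega(n)$ or $\ell=\Omega(n^2)$. If $k/n\to R\in(0,1)$, $\ell/(k(n-k))\to\lambda$ and $\frac1n\log_2(q+1)\to\theta$, the winning rate is
\begin{equation}\label{eq:rate}
\lim_{n\to\infty}p_{n,k}(\ell,q)^{1/n}=2^{-\max\{0,\,r-2\theta\}},\qquad r=\frac{1-\sqrt{1-4(1-\lambda)R(1-R)}}2 .
\end{equation}

We prove the upper bound in this section, beginning with a shared state that does not depend on $W$.

\begin{lemma}\label{lem:fixed}
Let $S\subseteq\Gr_2(n,k)$ be $a$-large, and let Bob and Charlie each make at most $q$ queries. For every unit vector $\psi$ on $ABC$,
\[
\E_{W\in S}\|P^WQ^W\psi\|^2\le400\,(2q+1)^22^{-a}.
\]
\end{lemma}

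\begin{proof}
Decompose $\psi$ by Lemma~\ref{lem:split}. For $W\in S$, define
\begin{align*}
g_1&=g_{\mathsf Z_B^+(\psi_1)}(W),& g_3&=g_{\mathsf Z_B(\psi_3)}(W)+g_{\mathsf X_B(\psi_3)}(W^\perp),\\
g_2&=g_{\mathsf X_C^+(\psi_2)}(W^\perp),& g_4&=g_{\mathsf Z_C(\psi_4)}(W)+g_{\mathsf X_C(\psi_4)}(W^\perp).
\end{align*}
By \eqref{eq:large}, Lemma~\ref{lem:hash} applies to $S$ with $(d,h)=(n-k,k)$, and to $\{W^\perp:W\in S\}$ with $(d,h)=(k,n-k)$. Hence
\begin{equation}\label{eq:gsum}
\E_{W\in S}(g_1+g_2+g_3+g_4)\le98\cdot2^{-a}.
\end{equation}

On $\psi_3$, compare Bob's circuit with the circuit in which both oracles are replaced by the identity. The second circuit acts on $B$ alone, so running it up to a query and measuring the query register is a measurement on $B$. The component of the state on which the selected oracle would return $1$ therefore has squared norm at most $g_3$. The same bound holds for the component with a correct final answer. By \eqref{eq:hybrid},
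\[
\|P^W\psi_3\|\le(2q+1)\sqrt{g_3}.
\]

On $\psi_1$, we replace only the oracle for $x+W$ by the identity. Bob's measurements may now depend on Alice's value of $z$, so they are POVMs $\{M_{x|z}\}_x$. We claim that any such POVMs satisfy
\begin{equation}\label{eq:givenz}
\sum_{x,z}\bigl\langle\psi_1,\bigl(\ketbra{W_{x,z}}{W_{x,z}}\otimes M_{x|z}\bigr)\psi_1\bigr\rangle\le g_1 .
\end{equation}
The isometry $\widehat J$ copies the Hadamard basis, and $\widehat J\ket v=2^{-n/2}\sum_w\ket{v+w}\ket w$. So $\widehat J\ket{W_{x,z}}$ lies in the span of the states $\ket{W_{x+y,z}}_A\ket{W_{y,z}}_{A'}$, as $y$ varies. A holder of $A'B$ can measure $A'$ in the coset basis to obtain $(y,z)$, apply $\{M_{x|z}\}_x$, and add $y$ to the outcome. On $\widehat J\psi_1$, this guesses Alice's coset of $W$ with weight equal to the left side of \eqref{eq:givenz}, which proves the claim. Now \eqref{eq:hybrid} gives
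\[
\|P^W\psi_1\|\le(2q+1)\sqrt{g_1}.
\]

Exchanging the players and the two bases gives $\|Q^W\psi_i\|\le(2q+1)\sqrt{g_i}$ for $i=2,4$. Since $P^W$ and $Q^W$ are commuting projections,
\[
\|P^WQ^W\psi\|^2\le(2q+1)^2\Bigl(\sum_i\sqrt{g_i}\Bigr)^2\le4(2q+1)^2\sum_ig_i .
\]
The lemma follows from \eqref{eq:gsum}.
\end{proof}

We can now count the subspaces on which a single strategy does well.

\begin{theorem}\label{thm:count}
Fix a strategy with $q$ queries and no advice, and an integer $0\le a\le\min\{k,n-k\}$. Fewer than $2^{a(n-a)+a+7}$ subspaces $W\in\Gr_2(n,k)$ satisfy $p(W)>441(2q+1)^22^{-a}$.
\end{theorem}

\begin{proof}
Suppose that the set of such subspaces is $a$-large, and take $V_1,V_2,S'$ from Lemma~\ref{lem:zoom}. All expectations below are over uniform $W\in S'$.

Run the splitter with $O^Z_{V_1}$ and $O^X_{V_2^\perp}$ in place of $O^Z_W$ and $O^X_{W^\perp}$. The resulting state $\psi$ and all intermediate states are independent of $W$. By \eqref{eq:oracles}, the two versions of a query agree on the kernel of
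\[
\Delta^W=\ketbra{0}{0}\otimes\sum_{v+y\in W\setminus V_1}\Pi_v\otimes\ketbra{y}{y}
+\ketbra{1}{1}\otimes\sum_{v+y\in W^\perp\setminus V_2^\perp}\widehat\Pi_v\otimes\ketbra{y}{y},
\]
where the factors are the control qubit, $A$, and the query register. Property 2 of Lemma~\ref{lem:zoom} gives $\E\,\Delta^W\le2^{-a}\Id$. By \eqref{eq:hybrid} and Minkowski's inequality,
\begin{equation}\label{eq:pre}
\bigl(\E\|\psi^W-\psi\|^2\bigr)^{1/2}\le2q\,2^{-a/2}.
\end{equation}

Let $i=\dim V_1$ and $j=n-\dim V_2$. For an invertible matrix $G$, the unitary $\ket v\mapsto\ket{Gv}$ sends the coset state labeled $(W,x,z)$ to the one labeled $(GW,Gx,G^{-\mathsf T}z)$. After one such change of coordinates, every $W\in S'$ has the form
\[
W=\F_2^i\oplus W'\oplus0,\qquad W^\perp=0\oplus W'^\perp\oplus\F_2^j .
\]
Measure Alice's first $i$ qubits in the Hadamard basis and her last $j$ qubits in the computational basis. This measurement does not depend on $W$, and it commutes with $P^W$ and $Q^W$. Condition on its outcome. Each query can then be simulated with one query for the cosets of $W'$ and $W'^\perp$ on the middle qubits. The middle coordinates of winning answers also win the $(n-i-j,k-i)$ game. The subspaces $W'$ form an $a$-large set, so Lemma~\ref{lem:fixed} applies for every outcome and gives
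\[
\bigl(\E\|P^WQ^W\psi\|^2\bigr)^{1/2}\le20(2q+1)2^{-a/2}.
\]
With \eqref{eq:pre}, this gives $(\E\,p(W))^{1/2}\le21(2q+1)2^{-a/2}$, which contradicts the choice of $S'$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
It suffices to prove the general statement, since a uniform $W$ can be guessed from $\ell$ bits with probability at most $2^{\ell-k(n-k)}$. The bound is trivial if $\kappa<n+7$. Otherwise let $a=\lfloor\alpha(\kappa-n-7)\rfloor$. Since $2^\kappa\le\binom nk_2$, we have $a\le\min\{k,n-k\}$.

Each value $e$ of the advice defines a strategy without advice. Let $S_e$ be its exceptional set in Theorem~\ref{thm:count}. Then
\[
\Pr[W\in S_E]\le\sum_e|S_e|\max_U\Pr[W=U,E=e]\le2^{a(n-a)+a+7-\kappa}\le2^{a-n}\le2^{-a}.
\]
The winning probability is therefore at most $442(2q+1)^22^{-a}$. Rounding $\alpha$ down to $a$ costs at most a factor $2$.
\end{proof}

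\section{A Matching Strategy}\label{sec:lower}
The measurements in the next lemma make Bob and Charlie commit the same error. For $q=0$, this is the strategy of \cite{SSS} after a change of coordinates. We derive it again because we need the whole error vector.

\begin{lemma}\label{lem:strategy}
For every $U\in\Gr_2(n,k)$, there is a strategy with $q$ queries and no advice such that, for all $W\in\Gr_2(n,k)$,
\[
p(W)\ge\tfrac12\min\bigl\{1,(2q+1)^22^{-\dist(U,W)}\bigr\}.
\]
\end{lemma}

\begin{proof}
The splitter changes coordinates so that $U=\F_2^k\oplus0$. It sends the first $k$ qubits to Charlie and the rest to Bob. Let $\delta=\dist(U,W)$, $W_C=W\cap U$ and $W_B=W\cap(0\oplus\F_2^{n-k})$, and put $s=\dim W_B$.

Extend a basis of $W_C\oplus W_B$ to a basis of $W$ by $\delta-s$ vectors $(c_i,b_i)$. The vectors $(c_i,0)$ are independent modulo $W_C$, since a dependency would place a combination of the $(c_i,b_i)$ in $W_C\oplus W_B$. Likewise, the $(0,b_i)$ are independent modulo $W_B$. Once they know $W$, the players can therefore change coordinates locally so that the state is a tensor product of
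\begin{itemize}
\item $k-\delta$ Hadamard basis states held by Charlie and $n-k-\delta$ computational basis states held by Bob,
\item $s$ pairs $(H\ket\eta)_B\ket\xi_C$,
\item $\delta-s$ Bell pairs with $Z\otimes Z=(-1)^\xi$ and $X\otimes X=(-1)^\eta$.
\end{itemize}
All labels are uniform and independent. Bob's coset is specified by his unpaired qubits and the $\delta$ bits $\xi$. Charlie's is specified by his unpaired qubits and the $\delta$ bits $\eta$.

On a product pair, Bob reads $\eta$ and uses it as his guess for $\xi$, while Charlie reads $\xi$ and uses it as his guess for $\eta$. On a Bell pair, both measure $Y$. Their outcomes satisfy $y_B+y_C=1+\xi+\eta$, because $Y\otimes Y=-(X\otimes X)(Z\otimes Z)$. Bob guesses $y_B$ and Charlie guesses $y_C+1$. In both cases the two errors are equal and uniform. So the players have the same error vector $e$, which is uniform in $\F_2^\delta$.

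Either player can test a candidate for $e$ with one query. Let $m=(2q+1)^2$. The players agree on a list of $\min\{m,2^\delta\}$ candidates and pad it to length $m$ with unmarked entries. Each runs $q$ Grover iterations on the list. If $e$ is on the list, they find it independently, each with probability
\[
\sin^2\Bigl((2q+1)\arcsin\frac1{2q+1}\Bigr)\ge\sin^21
\]
by \cite{BBHT}. The lemma follows since $\sin^41>\frac12$.
\end{proof}

By \cite[Lemma 3]{SS}, for $0\le a\le\min\{k,n-k\}$ there are $2^{a^2}\binom ka_2\binom{n-k}a_2\ge2^{a(n-a)}$ subspaces at distance $a$ from $U$. This matches the main term of the count in Theorem~\ref{thm:count}. It remains to use the advice to name a nearby $U$.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Let $a=\lceil\alpha(\kappa)\rceil\le\min\{k,n-k\}$. By \eqref{eq:identity}, $(k-a)(n-k-a)\le\ell$. Write $\F_2^n=\F_2^a\oplus\F_2^{n-2a}\oplus\F_2^a$, and consider the centers
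\[
U_V=\F_2^a\oplus V\oplus0,\qquad V\in\Gr_2(n-2a,k-a).
\]
Every $W$ has a $(k-a)$-dimensional subspace that vanishes on the last block. The projection of that subspace to the middle block lies in some $V$, and then $\dist(U_V,W)\le a$. Assign one such center to each $W$.

By \eqref{eq:gauss}, there are fewer than $4\cdot2^\ell$ centers. The $2^\ell$ most used ones (or all of them, if there are fewer) account for at least a quarter of the subspaces. The advice names the assigned center whenever it is among these, and the players follow Lemma~\ref{lem:strategy}. They win with probability at least $\frac18\min\{1,(2q+1)^22^{-a}\}$, and $a\le\alpha(\kappa)+1$.
\end{proof}

\section{Unentangled Strategies}\label{sec:unent}
In this section $q=0$. Following \cite{SS}, we call a strategy unentangled if, for each value of the advice, the state after the split is separable between $A$ and $BC$. This includes every splitter that measures its input and forwards the outcome. Let $p^u_{n,k}(\ell)$ be the optimal winning probability in this class.

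\begin{theorem}\label{thm:unent}
Let $n\ge1$, $0\le\ell\le k(n-k)$, $\kappa=k(n-k)-\ell$ and $d=\max\{k,n-k\}$. Then
\[
\tfrac18\,2^{-\kappa/d}\le p^u_{n,k}(\ell)\le32(n+1)^2\,2^{-\kappa/d}.
\]
\end{theorem}

\begin{proof}
Applying $H^{\otimes n}$ and exchanging the players replaces $k$ by $n-k$. We may thus assume that $k\le n-k=d$, so that $\kappa/d=k-\ell/d$.

For the lower bound, let $m=\lfloor\ell/d\rfloor$. Every $W$ contains an $m$-dimensional subspace $V$ supported on the first $d+m$ coordinates. There are fewer than $4\cdot2^\ell$ possibilities for $V$, so the advice can name it for at least a quarter of all $W$. The splitter measures in the coset basis of $V$ and forwards the outcome. This reveals $x+W$ and $z+V^\perp$. Bob is then correct, and Charlie is correct with probability $2^{m-k}\ge\frac122^{-\kappa/d}$.

For the upper bound, convexity lets us assume that, for each value of the advice, $A$ is in a pure state $\phi$ that is in product with $BC$. The winning probability given $W$ is then at most
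\[
F(W)=\max_{x,z}|\langle W_{x,z}|\phi\rangle|^2 .
\]
Order the coordinates of $\phi$ by decreasing modulus. For $0\le j\le n$, let $T_j\subseteq\F_2^n$ consist of those with rank in $[2^j,2^{j+1})$. Then $|T_j|\le2^j$, and $|\phi(v)|^2\le2^{-j}$ on $T_j$. With $L_j(W)=\max_x|T_j\cap(x+W)|$, we have
\begin{equation}\label{eq:F}
\sqrt{F(W)}\le\sum_{j=0}^n2^{-(k+j)/2}L_j(W).
\end{equation}

Put $\beta=\ell/d+2$, fix $j$, and let $m=\lceil(j+\beta)/2\rceil$. We bound the density of the subspaces with $L_j(W)>2^m$. There are none unless $m<\min\{j,k\}$. In that case $a=j-m$ satisfies $0<a\le m-\beta$, and
\[
(d-a)(j-a)\ge(d-m+\beta)m=d\beta+(d-m)(m-\beta)\ge d\beta .
\]
Apply Lemma~\ref{lem:hash} to the scalars $\rho_v=2^{-j}\mathbf 1[v\in T_j]$, with $\sigma=1$ and $h=j$. The subspaces in question have $g_\rho(W)>2^{-a}$, so their density is less than $2^{a+5-d\beta}\le2^{5-\ell-k}$.

The union of these sets over all $j$ and all values of the advice has density at most $32(n+1)2^{-k}$. Outside it, \eqref{eq:F} gives $F(W)\le4(n+1)^22^{\beta-k}=16(n+1)^22^{-\kappa/d}$. Adding the two contributions proves the theorem.
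\end{proof}

In the notation of \eqref{eq:rate}, the unentangled winning rate is $2^{-(1-\lambda)R^*}$, where $R^*=\min\{R,1-R\}$. If $R,\lambda\in(0,1)$, then $0<r<R^*$, and so
\[
r=(1-\lambda)R^*\,\frac{1-R^*}{1-r}<(1-\lambda)R^* .
\]
Entangled strategies are therefore exponentially better throughout this range. For $R=\frac12$ and $\lambda=\frac14$, the two exponents are $n/4$ and $3n/8$.

\section{Conclusion}
We determined the winning rate of the $(n,k)$ Coset Monogamy Game as a function of the subspace rate, the amount of classical advice about the subspace, and the number of membership queries. The rate is attained by a splitter that makes no queries: it applies a CNOT circuit chosen by the advice and divides the qubits between the players.

The advice must be classical. Given one copy of $\ket{W_{0,0}}$, the splitter can apply Steane's syndrome extraction \cite{Steane}. A layer of CNOT gates maps $\ket{W_{0,0}}\ket{W_{x,z}}$ to $\ket{W_{0,z}}\ket{W_{x,z}}$, after which Charlie and Bob can read their cosets from separate registers. Thus $n$ qubits of advice win with certainty. By Theorem~\ref{thm:main}, a constant winning probability without queries needs $k(n-k)-O(n)$ classical bits. We leave open the rate with fewer qubits of advice, and the subexponential factor in Theorem~\ref{thm:main} when $k$ is close to $n/2$ and $\ell=o(n^2)$.

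\end{document}
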